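\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\APF}{\mathrm{APF}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Sharp subsampling rates for the accumulated persistence function of space curves and trees, with the double helix as a worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loops of an artery tree are in practice computed from a subsample of the tree. We determine how much this can distort the accumulated persistence function (APF) of the loops. We consider networks of curves in $\R^3$ with bounded size, curvature and distortion, sampled without noise and with their end and branch points included. A sample of $N$ evenly spread points has $O(N^{5/3})$ loops, and the $L^1$-error of its APF is $O(N^{-1/3})$. Both orders are attained on a fixed piece of a double helix, which itself has no loops at any scale, and no other use of the sample has a smaller worst-case order of error. For independent uniform points, the minimax rate is $N^{-1/3}$ up to logarithmic factors. Moreover, such a network has $O(\epsilon^{-5/6})$ loops with lifetime above $\epsilon$, and its APF is $1/6$-H\"older continuous in $L^1$ with respect to the Hausdorff distance. These two exponents are optimal as well. The proofs are in the appendix.
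\end{abstract}

\section{Introduction}

The accumulated persistence function (APF) of \citet{BM} adds up the lifetimes in a persistence diagram in the order of their meanages. One of its purposes is to retain the short lifetimes. In the application to brain artery trees, the loops are obtained by growing balls around 3000 points subsampled from each tree, a step which \citet{Bendich} justify by the stability theorem for persistence diagrams. That theorem limits how far each point of the diagram moves. It does not limit how many new points appear next to the diagonal, and the APF counts all of them. This paper finds the worst-case size of the effect.

\subsection{A toy example}\label{s:toy}

Let $H$ be the union of the two helical arcs
\[
p(s)=(\cos s,\sin s,s),\qquad q(u)=(-\cos u,-\sin u,u),\qquad 0\le s,u\le 1/4 .
\]
The squared distance between points on opposite strands is
\begin{equation}\label{e:psi}
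|p(s)-q(u)|^2=4+\psi(s-u),\qquad \psi(\theta)=\theta^2-2+2\cos\theta=\theta^4/12+O(\theta^6).
\end{equation}
The quadratic term is absent because the pitch angle is $45^\circ$, a critical value known from the close packing of ropes \citep{Pieranski}.

When $H$ is thickened, the two tubes meet in a connected set and no loop is ever formed. Now replace $H$ by $N$ equidistant points. Informally, if $|s-u|$ is below $N^{-1/3}$, the chord from $p(s)$ to $q(u)$ is so nearly normal to both strands that the balls around these two points touch before any neighbouring ball reaches the point of contact. There are about $N^{5/3}$ such contacts, and each stays isolated for a time of order $N^{-2}$. So the diagram of the sample is within bottleneck distance $O(N^{-2})$ of the empty diagram, whilst its APF climbs to order $N^{-1/3}$.

\subsection{Background and objective}

Our objective is to show that no network with bounded size, curvature and distortion behaves worse than $H$, and that a better estimator cannot remove the error.

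For arbitrary sets of $N$ points in $\R^3$, the number of loops can be of order $N^2$ \citep{EP}. The Delaunay-complex gives no better bound for curves, since all pairs of points on one turn of a helix are Delaunay neighbours \citep{Erickson}. For equidistant points on two circular arcs, \citet[Section~3.1]{Schweinhart} reports computations suggesting about $N^{3/2}$ loops; we return to this in Example~1. In $\R^4$, points on two orthogonal circles give order $N^2$ loops with lifetimes of order $N^{-2}$ \citep{EP,EKK}, so any positive result must use that the space is three-dimensional.

For the number of lifetimes above $\epsilon$, \citet{CEHM} give $O(\epsilon^{-3})$ for bounded subsets of $\R^3$, and \citet[Corollary~20]{Schweinhart} lowers the exponent to $2+o(1)$ for curves. \citet{ACD} show that, away from scale zero, a sample of a manifold with spacing $\delta$ approximates its diagram to within $O(\delta^2)$. Together with the $N^2$ count this gives $O(\epsilon^{-1})$ for a curve, which just fails to make the APF finite. For \emph{generic} closed curves, \citet{ACD} also prove convergence in the $p$-Wasserstein distance for $p>1$, and convergence of the total persistence of random samples. The APF calls for $p=1$, and a confidence statement calls for uniformity over the unknown curve. We obtain both without genericity. To our knowledge, the exponents $5/3$, $5/6$, $1/3$ and $1/6$ below are new both as upper and as lower bounds.

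\subsection{Outline}

Section~\ref{s:setting} specifies the setting. Sections~\ref{s:det} and~\ref{s:iid} treat deterministic and random subsamples, respectively. Appendices~\ref{a:normals}--\ref{a:upper} prove the upper bounds, and Appendices~\ref{a:helix}--\ref{a:iid} the lower bounds and the results for random samples.

\section{Setting}\label{s:setting}

\subsection{Networks and their samples}

Fix $0<\rho\le1/10$. A \emph{network} $B\in\mathcal B_\rho$ is a union of at most $1/\rho$ simple arcs in $\{x\in\R^3:|x|\le1/\rho\}$. The arcs are called branches, and they meet only at their end points, called nodes. We require that
\begin{itemize}
\item each branch has length in $[\rho,1/\rho]$, and its unit tangent is a $(1/\rho)$-Lipschitz function of arc length;
\item $|x-y|\ge\rho\min\{\mathrm{dist}_B(x,y),1\}$ for $x,y\in B$, where $\mathrm{dist}_B$ is the shortest path distance in $B$ (infinite between different components).
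\end{itemize}
A finite embedded tree whose branches have bounded curvature and leave each node in distinct directions belongs to $\mathcal B_\rho$ for small $\rho$. Networks need not be connected, and $H\in\mathcal B_\rho$.

For $0<\delta\le1$, a \emph{$(\delta,M)$-sample} of $B$ is a finite set $X\subset B$ containing the nodes, such that consecutive points on a branch are at most $\delta$ apart in arc length, and each subarc of a branch of length at most $\delta$ contains at most $M$ points. Thus $N$ evenly spread points correspond to $M=3$ and $\delta$ of order $1/N$.

The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$, and those denoted $c$ or $C$, are positive and depend only on $\rho$ unless otherwise stated.

\subsection{The accumulated persistence function of a compact set}

For a compact set $S\subset\{|x|\le1/\rho\}$, let $S_t$ be the set of points at distance less than $t$ from $S$. Let $\PD(S)$ be the persistence diagram of the first homology of $(S_t)_{t>0}$ over a fixed field. It is well defined because the maps between distinct levels have finite rank, a property called q-tameness \citep{CSGO}. Its points $(b_i,d_i)$, repeated according to multiplicity, are the \emph{loops} of $S$. With lifetimes $l_i=d_i-b_i$ and meanages $m_i=(b_i+d_i)/2$, set
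\[
\APF_S(m)=\sum_i l_i1(m_i\le m),\qquad \Lambda(S)=\sum_i l_i,\qquad L(S,\epsilon)=\#\{i:l_i>\epsilon\}.
\]
Thus $\APF_S$ is the function $\APF_1$ of \citet{BM}, except that we allow infinitely many loops. As $S_t$ is star-shaped for $t>1/\rho$, all deaths occur by time $1/\rho$. We put $T=2/\rho$, so that $\APF_S=\Lambda(S)$ on $[T/2,T]$, and write $\|\cdot\|$ for the $L^1$-norm on $[0,T]$.

Let $W(S,S')$ be the $1$-Wasserstein distance between the diagrams: the infimum of the cost of a partial matching, where a matched pair costs $|b-b'|+|d-d'|$ and an unmatched loop costs its lifetime. A matched pair contributes at most $T|l-l'|+T|m-m'|$ to the $L^1$-distance between the APFs. Hence, when the sums are finite,
\begin{equation}\label{e:compare}
|\Lambda(S)-\Lambda(S')|\le\|\APF_S-\APF_{S'}\|\le2T\,W(S,S').
\end{equation}
We prove upper bounds for $W$ and lower bounds for $\Lambda$, so the rates apply to all three quantities in \eqref{e:compare}.

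\section{A deterministic subsample}\label{s:det}

Write $d_{\mathrm H}$ for the Hausdorff distance. The next theorem is proved in Appendix~\ref{a:upper}.

\begin{theorem}\label{t:upper}
Let $B,B'\in\mathcal B_\rho$, let $X$ be a $(\delta,M)$-sample of $B$, and let $0<\epsilon\le1$. Then
\begin{enumerate}
\item[(i)] $L(X,0)\lesssim M^2\delta^{-5/3}$;
\item[(ii)] $L(B,\epsilon)\lesssim\epsilon^{-5/6}$, and in particular $\Lambda(B)\lesssim1$;
\item[(iii)] $W(X,B)\lesssim M^2\delta^{1/3}$;
\item[(iv)] $W(B,B')\lesssim d_{\mathrm H}(B,B')^{1/6}$.
\end{enumerate}
\end{theorem}

The main step is geometric. Consider the chords between two space curves which are not short and are within $\delta$ of being normal to both curves. Their parameters form a set of area $O(\delta^{1/3})$, see Lemma~\ref{l:normals}. The next theorem, proved in Appendix~\ref{a:helix}, shows that the powers of $\delta$, $\epsilon$ and $d_{\mathrm H}$ above are all optimal.

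\begin{theorem}\label{t:lower}
The diagram $\PD(H)$ is empty. For every sufficiently small $\delta$, there are a network $H'\in\mathcal B_\rho$ with $d_{\mathrm H}(H,H')\le\delta^2$ and a set $X$ which is a $(\delta,3)$-sample of both $H$ and $H'$, such that
\[
L(X,c\delta^2)\gtrsim\delta^{-5/3}\qquad\text{and}\qquad L(H',c\delta^2)\gtrsim\delta^{-5/3}.
\]
In particular $\Lambda(X)\gtrsim\delta^{1/3}$ and $\Lambda(H')\gtrsim\delta^{1/3}$, whilst $\Lambda(H)=0$.
\end{theorem}

The same data arise from $H$ and $H'$, so by \eqref{e:compare} any estimate of the APF based on $X$ has an error $\gtrsim\delta^{1/3}$ for one of them. Hence the APF of the sample has the optimal worst-case order of error. In the worst case, halving this error takes about eight times as many points.

\paragraph*{Example 1 (two circular arcs).}
The arcs studied by \citet{Schweinhart} are $(\cos s,\sin s,0)$ and $(1-\cos u,0,\sin u)$ with $|s|,|u|\le\pi/8$. Their squared distance is $1+2(1-\cos s)(1-\cos u)$. A chord within $\delta$ of being normal to both arcs therefore has $|s|u^2\lesssim\delta$ and $s^2|u|\lesssim\delta$, and these pairs have area $O(\delta^{2/3})$. With this in place of Lemma~\ref{l:normals}, the proof of Theorem~\ref{t:upper}(i) gives $O(N^{4/3})$ loops for $N$ equidistant points. So the observed growth $N^{3/2}$ does not continue for large $N$.

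\section{A random subsample}\label{s:iid}

Suppose we observe the nodes of an unknown $B\in\mathcal B_\rho$, together with $N$ independent points which are uniform with respect to arc length. Denote the observed set by $\mathbf X_N$.

The pair $H,H'$ no longer gives a lower bound, because a single random point reveals which of the two was sampled. A random sample carries information on the roughness of $B$ below the typical spacing, and one may hope to use it to correct the APF. The following theorem, proved in Appendix~\ref{a:iid}, shows that at most a logarithmic factor can be gained.

\begin{theorem}\label{t:iid}
Let $\epsilon_N=N^{-1/3}(\log N)^{-8}$. As $N\to\infty$, the following holds.
\begin{enumerate}
\item[(i)] $\sup_{B\in\mathcal B_\rho}\mathrm E\|\APF_{\mathbf X_N}-\APF_B\|\lesssim N^{-1/3}(\log N)^{7/3}$.
\item[(ii)] If $B=H$, then $\mathrm E\Lambda(\mathbf X_N)\gtrsim N^{-1/3}$.
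\item[(iii)] For any estimators $\widehat A_N$ of the APF,
\[
\sup_{B\in\mathcal B_\rho}\mathrm P\big(\|\widehat A_N-\APF_B\|\ge\epsilon_N\big)\ge1/2-o(1).
\]
\item[(iv)] Let $0<\alpha<1/2$. If a confidence interval covers $\APF_B(T)$ with probability at least $1-\alpha$ for every $B\in\mathcal B_\rho$, then for some $B\in\mathcal B_\rho$ its length exceeds $\epsilon_N$ with probability at least $1-2\alpha-o(1)$.
\end{enumerate}
\end{theorem}

\citet[Appendix~A]{BM} consider confidence regions for the APF of an unobserved planar set. Part (iv) limits any extension to space curves which is valid uniformly over $\mathcal B_\rho$. We have not determined the exact power of the logarithm. Note also that our lower bounds concern the worst case; they do not say how large the error is for the particular trees in \citet{Bendich}.

\appendix
\section*{Appendix}

We use the stability theorem in the following form \citep{CSGO}. Suppose two increasing families of spaces have q-tame first homology and satisfy $U_t\subseteq V_{t+\epsilon}$ and $V_t\subseteq U_{t+\epsilon}$ for all $t$. Then their diagrams have a partial matching which moves each coordinate by at most $\epsilon$ and leaves unmatched only points with lifetime at most $2\epsilon$. For the neighbourhoods of two compact sets, this applies with $\epsilon$ equal to their Hausdorff distance. We write $\beta_1$ for the first Betti number and $|Z|$ for the Lebesgue measure of a set $Z$.

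\section{Chords which are almost normal at both ends}\label{a:normals}

\begin{lemma}\label{l:normals}
Let $p:I\to\R^3$ and $q:J\to\R^3$ be unit speed curves with $\kappa$-Lipschitz derivatives, defined on compact intervals of length at most $R$. For $r_0,\delta>0$, let $Z$ be the set of $(s,u)\in I\times J$ with $r_0\le|p(s)-q(u)|\le R$ and
\[
|\ip{p'(s)}{p(s)-q(u)}|\le\delta,\qquad|\ip{q'(u)}{p(s)-q(u)}|\le\delta .
\]
Then $|Z|\lesssim\delta^{1/3}$, with a constant depending only on $\kappa,r_0,R$.
\end{lemma}

The proof considers the intersection of two sections of $Z$, as in the K\H{o}v\'ari--S\'os--Tur\'an theorem and the sublevel set estimates of \citet{CCW}. The usual application of the Cauchy--Schwarz inequality to Step~1 would give only $\delta^{1/4}$. The weights in Step~2 give the sharp power.

\begin{proof}
Here constants depend on $\kappa,r_0,R$. Let $\ell$ and $\eta_0$ be sufficiently small constants. By subdividing, we may assume that $|I|,|J|\le\ell$ and $r_0/2\le|p-q|\le2R$ on $I\times J$. Put $Z_s=\{u:(s,u)\in Z\}$.

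\emph{Step 1. Let $s\ne s'$ and $\eta=\delta/|s-s'|$. Then $E=Z_s\cap Z_{s'}$ is covered by a family consisting, for each $i=0,1,\ldots$, of $O(1)$ intervals of length $O(2^{-i}\sqrt\eta)$.}

If $\eta>\eta_0$, use $J$ itself. So assume that $\eta\le\eta_0$ and $E\neq\emptyset$, and note that $\delta\le\eta$. Define
\[
v=\frac{p'(s')-p'(s)}{s'-s},\qquad w=\frac{p(s')-p(s)}{s'-s},\qquad y(u)=q(u)-p(s),
\]
\[
g(u)=\ip{v}{y(u)}-\ip{p'(s')}{w},\qquad \tilde g(u)=\ip{v\times w}{y(u)}.
\]
Then $|v|\le\kappa$, $w=p'(s)+O(\ell)$ and $\ip{p'(s')}{w}=1+O(\ell)$. The derivatives $g'$ and $\tilde g'$ are $\kappa^2$-Lipschitz.

Let $u\in E$. Subtracting the conditions at $(s,u)$ from those at $(s',u)$ gives
\[
|g(u)|\le2\eta,\qquad|\ip{q'(u)}{w}|\le2\eta .
\]
Also $|\ip{q'(u)}{y}|\le\eta$ and $\ip wy=O(\ell+\eta)$, where $y=y(u)$. Thus $w$ and $y$ are almost orthogonal, $|w\times y|\asymp1$, and, because the space is three-dimensional,
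\[
q'(u)=\pm\frac{w\times y}{|w\times y|}+O(\eta).
\]
Taking scalar products with $v$ and with $v\times w$, we obtain
\[
g'(u)=\pm\frac{\tilde g(u)}{|w\times y|}+O(\eta),\qquad
\tilde g'(u)=\pm\frac{\ip vw\ip wy-|w|^2\ip vy}{|w\times y|}+O(\eta).
\]
The last numerator is $-1+O(\ell+\eta)$, since $|g(u)|\le2\eta$. Hence $|\tilde g'|\gtrsim1$ at a point of $E$, and so on all of $J$ as $\ell$ is small. If $u_0$ minimises $|\tilde g|$ on $J$, it follows that $|\tilde g(u)|\gtrsim|u-u_0|$ on $J$. As $\eta_0$ is small, we conclude that
\[
|g'(u)|\ge c|u-u_0|\qquad\text{for all $u\in E$ with $|u-u_0|\ge\sqrt\eta$.}
\]

Include the interval $\{|u-u_0|\le\sqrt\eta\}$ in the cover. For $i\ge0$ and $r=2^i\sqrt\eta$, divide $\{u\in J:r\le|u-u_0|\le2r\}$ into $O(1)$ intervals on each of which $g'$ varies by at most $cr/2$. If such an interval meets $E$, then $|g'|\ge cr/2$ throughout it. Its part where $|g|\le2\eta$ is then an interval of length at most $8\eta/(cr)=O(2^{-i}\sqrt\eta)$. This completes Step~1.

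\emph{Step 2.} Put $\lambda=\delta^{1/3}$ and $\varphi(x)=x+x^{1/3}$. For $(s,u)\in Z$, let
\[
U(s,u)=\int_I\frac{1_Z(s',u)}{\varphi(|s-s'|/\lambda)}\,\mathrm ds',\qquad
V(s,u)=\int_J\frac{1_Z(s,u')}{\varphi(|u-u'|/\lambda)}\,\mathrm du'.
\]
Both are finite, and positive almost everywhere on $Z$. If $J'$ is an interval and $u\in Z_s\cap J'$, then $V(s,u)\ge|Z_s\cap J'|/\varphi(|J'|/\lambda)$. Therefore
\[
\int_{Z_s\cap J'}\frac{\mathrm du}{V(s,u)}\le\varphi(|J'|/\lambda).
\]
Sum this over the cover in Step~1, using $\varphi(2^{-i}x)\le2^{-i/3}\varphi(x)$. If $|s-s'|=\lambda x$, then $\sqrt\eta/\lambda=x^{-1/2}$, so the integral of $1/V(s,\cdot)$ over $Z_s\cap Z_{s'}$ is $O(\varphi(x^{-1/2}))$. By Tonelli's theorem,
\[
\int_Z\frac UV=\int_I\int_I\frac1{\varphi(|s-s'|/\lambda)}\int_{Z_s\cap Z_{s'}}\frac{\mathrm du}{V(s,u)}\,\mathrm ds'\,\mathrm ds
\lesssim\lambda\int_0^\infty\frac{\varphi(x^{-1/2})}{\varphi(x)}\,\mathrm dx .
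\]
The last integrand is $O(x^{-5/6})$ at zero and $O(x^{-7/6})$ at infinity, so $\int_ZU/V\lesssim\lambda$. Exchanging the two curves gives $\int_ZV/U\lesssim\lambda$. Finally, $2|Z|\le\int_Z(U/V+V/U)\lesssim\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{t:upper}}\label{a:upper}

Call $\{x,y\}\subseteq X$ a \emph{Gabriel edge} if the open ball with diameter $xy$ contains no point of $X$, that is, if $\ip{z-x}{z-y}\ge0$ for all $z\in X$. Let $G_t$ be the graph on $X$ formed by the Gabriel edges shorter than $2t$.

It is well known that loops are born only at Gabriel edges \citep[cf.][]{BE}. We recall an argument which needs no general position. By the Nerve Theorem we may replace $X_t$ by the \v{C}ech-complex. If $z$ lies in the open ball with diameter $xy$, then the triangle $xyz$ enters this complex together with the edge $xy$, and its other two sides are shorter. By induction on length, every edge is homologous to a path in $G_t$. So, on any range $(0,t]$, the persistence module of $X$ is a quotient of that of the graphs. The latter is generated by $\beta_1(G_t)$ elements, whence
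\begin{equation}\label{e:gabriel}
\text{at most $\beta_1(G_t)$ loops of $X$ are born before time $t$.}
\end{equation}

\paragraph*{Proof of (i).}
Let $\{x,y\}$ be a Gabriel edge where $x$ is not a node, and let $\tau_x$ be a unit tangent at $x$. The two neighbours of $x$ on its branch have the form $z=x\pm h_\pm\tau_x+O(h_\pm^2)$ with $0<h_\pm\le\delta$. Inserting them in $\ip{z-x}{z-y}\ge0$ gives
\begin{equation}\label{e:normal}
|\ip{\tau_x}{x-y}|\lesssim\delta .
\end{equation}

Let $r_0<\rho^2/10$ be a small constant, and consider first any Gabriel edge with $|x-y|\le r_0$. The shortest path from $x$ to $y$ in $B$ has length at most $|x-y|/\rho<\rho/10$, so it contains at most one node.

If there is no node in the interior of the path, its tangent varies by at most $1/10$. Every interior point $z$ then has $\ip{z-x}{z-y}<0$, so $x$ and $y$ are consecutive on a branch.

Otherwise $x$ and $y$ are not nodes, and they lie at arc lengths $h_x$ and $h_y$ from a node, with $h_x+h_y\lesssim|x-y|$. Orienting the tangents away from the node, we have $x-y=h_x\tau_x-h_y\tau_y+O(|x-y|^2)$. Take the scalar product with $x-y$ and use \eqref{e:normal} to get
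\[
|x-y|^2\lesssim\delta|x-y|+|x-y|^3 .
\]
For small $r_0$ this forces $h_x+h_y\lesssim\delta$, which leaves $O(M^2)$ pairs. The graph of consecutive pairs has $\beta_1=O(1)$, so \eqref{e:gabriel} shows that
\begin{equation}\label{e:early}
\text{$O(M^2)$ loops of $X$ are born before time $r_0/2$.}
\end{equation}

It remains to count the Gabriel edges longer than $r_0$. Since $\#X\lesssim M/\delta$, we may assume that $\delta$ is small, and only $O(M/\delta)$ edges end at a node. Cut the branches into pieces with lengths in $[\delta/2,\delta]$. Suppose two pieces are joined by one of the remaining edges. The scalar products in \eqref{e:normal} are Lipschitz functions of the two arc length parameters. So the whole product of the two pieces lies in the set $Z$ of Lemma~\ref{l:normals}, taken with $C\delta$ and $r_0/2$ in place of $\delta$ and $r_0$. There are thus $O(\delta^{1/3}/\delta^2)$ such pairs of pieces, and each carries at most $M^2$ edges. Now (i) follows from \eqref{e:gabriel}.

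\paragraph*{Proof of (ii).}
We compare $B$ with a sample as in \citet{Schweinhart}, using the quadratic approximation of \citet[Lemma~2.2]{ACD} adapted to networks. Let $z\in B_T$ and let $y\in B$ be nearest to $z$. Either $y$ is a node and belongs to $X$, or $z-y$ is normal to the branch at $y$. In the second case, a sample point $x$ on that branch within arc length $\delta$ of $y$ satisfies
\[
|z-x|^2=|z-y|^2-2\ip{z-y}{x-y}+|x-y|^2\le|z-y|^2+C\delta^2 .
\]
Apply the stability theorem with $t^2$ as the parameter, replacing both $X_t$ and $B_t$ by $\R^3$ for $t>T$; this does not change their first homology. We obtain a matching of $\PD(X)$ and $\PD(B)$ with
\begin{equation}\label{e:match}
|b^2-b'^2|,\ |d^2-d'^2|\le C\delta^2\ \text{ if matched},\qquad d^2-b^2\le2C\delta^2\ \text{ if unmatched}.
\end{equation}

Take $(\delta,3)$-samples and let $\delta\to0$. Then \eqref{e:early} and \eqref{e:match} show that $O(1)$ loops of $B$ are born before time $r_0/4$. Any other loop with lifetime above $\epsilon$ has $d^2-b^2\ge\epsilon r_0/2$, so it is matched when $\delta=c\sqrt\epsilon$ with $c$ small. By (i) there are $O(\epsilon^{-5/6})$ such loops. Summing over dyadic ranges of lifetimes gives, for every network in $\mathcal B_\rho$,
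\begin{equation}\label{e:tail}
\sum_il_i1(l_i\le\epsilon)\lesssim\epsilon^{1/6},\qquad\epsilon>0 .
\end{equation}

\paragraph*{Proof of (iii).}
Use the matching \eqref{e:match}. Each of the $O(M^2)$ loops of $X$ born before $r_0/4$ costs $O(\delta)$, whether it is matched or not. Each of the other $O(M^2\delta^{-5/3})$ loops of $X$ costs $O(\delta^2)$. Among the unmatched loops of $B$, those born before $r_0/4$ cost $O(\delta)$ in total. The rest have lifetimes $O(\delta^2)$, so by \eqref{e:tail} they cost $O(\delta^{1/3})$.

\paragraph*{Proof of (iv).}
Let $\epsilon=d_{\mathrm H}(B,B')$; by (ii) we may assume $0<\epsilon\le1$. In the matching given by the stability theorem, keep only the pairs in which some lifetime exceeds $\epsilon$. By (ii) they cost $O(\epsilon\cdot\epsilon^{-5/6})$. All other loops have lifetimes at most $2\epsilon$, and \eqref{e:tail} applies. \qed

\section{Proof of Theorem~\ref{t:lower}}\label{a:helix}

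\subsection{Perturbed double helices}

From now on $I=[0,1/4]$, and $a,b:I\to[0.99,1]$ denote continuously differentiable, piecewise quadratic functions whose first and second derivatives are at most $1/100$ in modulus. Let $H(a,b)$ be the union of the arcs $P$ and $Q$ given by
\[
p(s)=(a(s)\cos s,a(s)\sin s,s),\qquad q(u)=(-b(u)\cos u,-b(u)\sin u,u).
\]
We have $1.98\le|p'|^2\le2.01$, $|p''|\le1.03$ and $|p(s)-p(s')|\ge|s-s'|$, and likewise for $q$. With $\theta=s-u$, $a=a(s)$ and $b=b(u)$, define on $I^2$
\[
F=|p(s)-q(u)|^2=(a+b)^2+G,\qquad G=\theta^2-2ab(1-\cos\theta)\ge0,\qquad f=\sqrt F/2 .
\]
These formulae show that $H(a,b)\in\mathcal B_\rho$. Let $\nu(t)$ be the number of connected components of $\{f<t\}$. It is finite because $f$ is piecewise analytic.

\begin{lemma}\label{l:mv}
We have $\Lambda(H(a,b))=\int_0^\infty(\nu(t)-1)_+\,\mathrm dt$.
\end{lemma}

\begin{proof}
A persistence module of finite dimension at every level is a direct sum of intervals \citep{CB}, so its total lifetime is the integral of its dimension. It thus suffices to show that $\beta_1(P_t\cup Q_t)=(\nu(t)-1)_+$. For $t>3/2$, the union is star-shaped about the origin and $\{f<t\}=I^2$. So let $t\le3/2$.

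The arc $P$ is shorter than $0.36$. For $z\in P_t$, the second derivative of $s\mapsto|z-p(s)|^2$ is therefore at least $2(1.98-1.86\cdot1.03)>0$ on $I$. Hence $\{s:|z-p(s)|<t\}$ is an interval, and the nearest parameter $s(z)$ is unique and continuous in $z$. Moving $z$ straight to $p(s(z))$ retracts $P_t$ onto $P$, so $P_t$ is contractible. The same holds for $Q_t$, with nearest parameter $u(z)$. By the Mayer--Vietoris sequence, it remains to show that $P_t\cap Q_t$ has $\nu(t)$ components.

Map $P_t\cap Q_t$ to $\{f<t\}$ by $z\mapsto(s(z),u(z))$, and map back by taking the midpoint of $p(s)$ and $q(u)$. A point $z$ and its image under the composition both lie in the intersection of the open balls of radius $t$ around $p(s(z))$ and $q(u(z))$, which is convex. A pair $(s,u)$ with midpoint $z$ and its image both lie in the rectangle
\[
\{s':|z-p(s')|<t\}\times\{u':|z-q(u')|<t\}\subseteq\{f<t\}.
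\]
So the two maps induce inverse bijections between components.
\end{proof}

For $H=H(1,1)$, the function $\psi$ in \eqref{e:psi} is even and convex, so $\{f<t\}$ is convex. Thus $\PD(H)$ is empty.

Our perturbations have the following form. Divide $I$ into \emph{slots} of a small length $h$, and put $A=h^2/1600$. Let $\chi(x)$ equal $8x^2$, $1-8(x-1/2)^2$ and $8(1-x)^2$ on $[0,1/4]$, $[1/4,3/4]$ and $[3/4,1]$, respectively. Fix a base level $a_0$. On the slot $[ih,(i+1)h]$, each of $a$ and $b$ has the form $a_0+\xi A\chi(s/h-i)$, where $\xi=-1$ (a \emph{dip}), $\xi=0$ (flat) or $\xi=1$ (a \emph{hill}). We always arrange that $1-2A\le a,b\le1$. The first derivatives are at most $h/400$ in modulus, and the second derivatives are $0$ or $\pm1/100$.

Let $h\le\lambda\le1$. Since $G=\psi(\theta)+2(1-ab)(1-\cos\theta)$, we have $G\lesssim\lambda^4$ and $|\nabla G|\lesssim\lambda^3$ on the band $|\theta|\le\lambda$. Consequently
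\begin{equation}\label{e:split}
f=\frac{a(s)+b(u)}2+e,\qquad0\le e\lesssim\lambda^4,\qquad|\nabla e|\lesssim\lambda^3\qquad\text{for }|\theta|\le\lambda .
\end{equation}

Call a rectangle a \emph{well of depth $D$} if it contains a point $z$ with $f\ge f(z)+D$ on the boundary of the rectangle. For $f(z)<t\le f(z)+D$, its interior contains a whole component of $\{f<t\}$. The values of $f$ on the band lie in an interval of length $O(h^2+\lambda^4)$. So if the band contains $J$ wells of depth $D>0$ with disjoint interiors, Lemma~\ref{l:mv} gives
\begin{equation}\label{e:wells}
\Lambda(H(a,b))\ge JD-O(h^2+\lambda^4).
\end{equation}

\subsection{Samples of the double helix}

\begin{lemma}\label{l:lens}
Let $X\subset H$ be finite and $0<h\le1$. Call a point of $X$ isolated if its parameter differs by at least $h$ from those of the other points of $X$ on its strand. Let $J$ be the number of pairs of isolated points $p(s),q(u)$ with $|s-u|^3\le h$. Then $\Lambda(X)\ge Jh^2/300-O(h^{4/3})$.
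\end{lemma}

\begin{proof}
Let $p=p(s)$ and $q=q(u)$ be such a pair, with midpoint $o$ and $f=|p-q|/2$. Let $\tilde p=p(\tilde s)$ be another sample point, and put $\eta=|\tilde p-p|\ge|\tilde s-s|\ge h$. As $\psi$ is convex and $|\psi'(s-u)|\le|s-u|^3/3\le\eta/3$,
\[
\ip{\tilde p-p}{\tilde p-q}=\tfrac12\big\{\eta^2+\psi(\tilde s-u)-\psi(s-u)\big\}\ge\eta^2/3 .
\]
Suppose $0<\tau=t^2-f^2\le h^2/100$, and let $z$ lie in the lens where the open balls of radius $t$ around $p$ and $q$ overlap. The identity $|z-p|^2+|z-q|^2=2|z-o|^2+2f^2$ gives $|z-o|^2<\tau$ and $|z-p|^2>t^2-2\tau$. Hence
\begin{align*}
|z-\tilde p|^2&=|z-p|^2+\ip{\tilde p-p}{\tilde p-q}-2\ip{z-o}{\tilde p-p}\\
&>t^2-2\tau+\eta^2/3-2\eta\sqrt\tau>t^2 .
\end{align*}
The same holds on the other strand. So the lens meets no other ball, and it is a component of $(X\cap P)_t\cap(X\cap Q)_t$.

For each of the $J$ pairs, this happens for $t$ in an interval of length at least $h^2/300$ contained in $(1,1+Ch^{4/3}]$. For $t>1$, both $(X\cap P)_t$ and $(X\cap Q)_t$ are connected. By the Mayer--Vietoris sequence, $\beta_1(X_t)$ is then at least the number of components of their intersection minus one. Integrating over $t$ gives the claim.
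\end{proof}

\paragraph*{Proof of Theorem~\ref{t:lower}.}
Choose $h\in(\delta/3,\delta/2]$ such that $1/(4h)$ is an integer. Let $H'=H(a,b)$, where $a_0=1$ and every slot is a dip for both $a$ and $b$. Then $d_{\mathrm H}(H,H')\le A\le\delta^2$. Let $X$ consist of the points whose parameters are ends of slots. There $a=b=1$, so $X$ is a $(\delta,3)$-sample of both networks.

Take $\lambda=c_1h^{1/3}$, with $c_1$ so small that by \eqref{e:split} $e$ varies by at most $A/4$ on any product of two slots inside the band. On such a square, the value of $(a+b)/2$ at the centre is at least $A/2$ below its values on the boundary. So the square is a well of depth $A/4$. There are $\gtrsim h^{-5/3}$ of them, and \eqref{e:wells} gives $\Lambda(H')\gtrsim\delta^{1/3}$. By \eqref{e:tail}, lifetimes up to $c\delta^2$ account for at most half of this if $c$ is small. By stability with respect to $H$, no lifetime exceeds $2A$. Hence $L(H',c\delta^2)\gtrsim\delta^{-5/3}$.

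All points of $X$ are isolated, so Lemma~\ref{l:lens} gives $\Lambda(X)\gtrsim\delta^{1/3}$. By Theorem~\ref{t:upper}(i), lifetimes up to $c\delta^2$ again account for at most half. Since $\PD(H)$ is empty, \eqref{e:early} and \eqref{e:match} show that all lifetimes of $X$ are $O(\delta^2)$, except for $O(1)$ which are $O(\delta)$. Hence $L(X,c\delta^2)\gtrsim\delta^{-5/3}$. \qed

\section{Proof of Theorem~\ref{t:iid}}\label{a:iid}

\paragraph*{Proof of (i).}
Let $\delta=C(\log N)/N$, and cut the branches into pieces with lengths in $[\delta/4,\delta/2]$. For large $C$, Chernoff's bound shows that with probability $1-O(N^{-3})$ every piece contains at least one and at most $O(\log N)$ points. Then $\mathbf X_N$ is a $(\delta,O(\log N))$-sample, and we apply Theorem~\ref{t:upper}(iii) and \eqref{e:compare}. On the exceptional event the error is $O(N^2)$, by \eqref{e:gabriel} and Theorem~\ref{t:upper}(ii).

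\paragraph*{Proof of (ii).}
Let $h=1/N$. With probability $\gtrsim h^{1/3}$, two given random points lie on opposite strands and have parameters in $[h,1/4-h]$ at most $h^{1/3}$ apart. Given this, both are isolated with probability $(1-8h)^{N-2}\gtrsim1$. So $\mathrm EJ\gtrsim N^{5/3}$ in Lemma~\ref{l:lens}.

\paragraph*{Proof of (iii) and (iv).}
We use two priors with matching moments, as in \citet{LNS}. The geometric input is that a valley with $j$ dips creates $\max\{j,1\}$ wells, and this is not a polynomial in $j$.

\emph{Step 1: the networks.} Put
\[
k=\lceil\log N\rceil,\qquad K=k^2,\qquad h=1/(4KN),\qquad a_0=1-A .
\]
A \emph{window} consists of $n=v(K+1)+1$ consecutive slots, where the integer $v$ is chosen so that $\lambda=nh\asymp h^{1/3}k^{-2}$. Place $w\asymp h^{-1/3}$ windows in the interior of $I$, more than $h^{1/3}$ apart. Outside the windows, $a$ and $b$ are flat.

In a window, every slot is a dip for $b$. For $a$, the window has $v+1$ hills, separated by $v$ \emph{valleys} of $K$ slots each. Each slot of a valley is either flat or a dip. The total number of valleys is $V=wv\asymp Nk^{-2}$. Let $j_1,\ldots,j_V$ be their numbers of dips. We claim that, uniformly over the choice of dips,
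\begin{equation}\label{e:formula}
\Lambda(H(a,b))=\frac{nA}2\sum_{i=1}^V\max\{j_i,1\}+O(h^{1/3}k^{-8}).
\end{equation}

A \emph{block} is the product of the $s$-interval between two consecutive hill tops of a window with a $u$-slot of the same window. By \eqref{e:split}, $e$ varies by at most $\omega=CKh\lambda^3$ on a block, and also on any segment of length $h$ in the square of a window. Note that
\[
\omega=O(Ak^{-4}),\qquad wn^2\omega=O(h^{1/3}k^{-8}),\qquad Kh+\lambda^4+wnA=o(h^{1/3}k^{-8}).
\]

\emph{Step 2: the lower bound in \eqref{e:formula}.} If the valley of a block has $j\ge1$ dips, the block contains $j$ squares which are wells of depth $A/2-\omega$. If $j=0$, the block itself is such a well, because $(a+b)/2\ge a_0$ on its boundary and the value $a_0-A/2$ is attained inside. Each valley belongs to $n$ blocks, and there are at most $wn^2$ wells in all. Now apply \eqref{e:wells}.

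\emph{Step 3: the upper bound in \eqref{e:formula}.} On each component of $\{f<t\}$, the function $f$ attains its infimum, at a local minimum of $f$ on $I^2$. We first locate the local minima with $\theta\ne0$. Put $\gamma=\theta-ab\sin\theta$, which has the sign of $\theta$ and satisfies $|\gamma|\ge|\theta|^3/7$. Then
\[
\tfrac12\partial_sF=a'(a+b\cos\theta)+\gamma,\qquad\tfrac12\partial_uF=b'(b+a\cos\theta)-\gamma .
\]
As $a'$ and $b'$ vanish at the ends of $I$, $F$ decreases in an inward direction at every boundary point with $\theta\neq0$. So such a local minimum is a critical point. There $a'$ and $b'$ are non-zero, $a'$ has the sign of $-\theta$, and $|\theta|^3/7\le h/200$. Hence $s$ and $u$ lie in the same window, and $|a'|,|b'|\lesssim\lambda^3=o(h)$. At a break point of the quadratic pieces the derivative is $0$ or $\pm h/400$, so neither $s$ nor $u$ is a break point.

On the square of a window, the Hessian of $F$ is $\mathrm{diag}(4a'',4b'')+o(1)$. So $a''(s)>0$ and $b''(u)>0$. This means that $u$ lies in the middle half of a slot, whilst $s$ lies in the middle half of a dip or in a \emph{foot}, by which we mean an outer quarter of a hill. On each product of two such intervals in a window, $F$ is strictly convex and has at most one local minimum.

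Call a local minimum \emph{near} if $|\theta|\le(K+2)h$, and \emph{far} otherwise. There are $O(K/h)$ near minima with $\theta\ne0$. On the diagonal, $f=(a+b)/2$ has $O(1/h)$ quadratic pieces, so $O(1/h)$ components of $\{f<t\}$ meet the diagonal. Thus $O(K/h)$ components have a near minimiser. The band $|\theta|\le(K+2)h$ is connected, and the values of $f$ on it lie in an interval of length $O(h^2)$. For $t$ outside that interval there is at most one such component. Hence these components, less one, contribute $O(Kh)$ to the integral in Lemma~\ref{l:mv}.

A far minimum $z$ minimises $f$ on its component only as long as $\{f<t\}$ contains $z$ but no path from $z$ to a lower point. Move $u$ a distance $h$ towards $s$. We stay in the window, $b$ returns to its value, and $|\theta|$ decreases. So $f$ ends strictly lower, and on the way it rises by at most $A/2+\omega$. Thus $z$ contributes at most $A/2+\omega$ to the integral.

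If $z$ lies at a foot next to a valley with at least one dip, move $s$ instead to the centre of the nearest dip in that valley. Then $a$ never increases and ends at least $A$ lower. So $f$ ends strictly lower, and $z$ contributes at most $\omega$.

On a block containing a far minimum, $\theta$ has constant sign. The sign condition on $a'$ then excludes one of the two feet. So a block whose valley has $j$ dips contains at most $j$ far minima in dips and at most one at a foot. Together they contribute at most $\max\{j,1\}(A/2+\omega)+\omega$. The far minima outside the blocks lie at the two outermost feet of a window, and there are at most $2wn$ of them. Summing these contributions proves \eqref{e:formula}.

\emph{Step 4: the priors.} Let $Y+k$ be binomial with parameters $2k$ and $1/2$. The $2k$-th finite difference of a polynomial $g$ of degree below $2k$ vanishes, so $\mathrm E\{(-1)^Yg(Y)\}=0$. Hence $Y$ is even with probability $1/2$, and $g(Y)$ has the same mean given that $Y$ is even as given that $Y$ is odd.

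Under the prior $\pi_0$, let $j_1,\ldots,j_V$ be independent and distributed as $Y^2$ given that $Y$ is even. Under $\pi_1$, condition instead on $Y$ being odd. Given these numbers, place the dips uniformly at random and independently in each valley. (Weights supported essentially on the squares are used for a similar purpose by \citet{Spalek}.) The mean of $j_i$ is the same under both priors, so
\[
\mathrm E_{\pi_0}\max\{j_i,1\}-\mathrm E_{\pi_1}\max\{j_i,1\}=2\binom{2k}k4^{-k}\ge k^{-1/2}.
\]
The two means of the main term in \eqref{e:formula} therefore differ by at least
\[
nAVk^{-1/2}/2\asymp h^{1/3}k^{-13/2}\asymp N^{-1/3}k^{-43/6}.
\]
This is of larger order than the standard deviations $O(nAK\sqrt V)$, than the error term in \eqref{e:formula}, and than $\epsilon_N$. By Chebyshev's inequality, there are numbers $t_N$ with
\begin{equation}\label{e:sep}
\pi_0(\Lambda\ge t_N+\epsilon_N)\to1,\qquad\pi_1(\Lambda\le t_N-\epsilon_N)\to1 .
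\end{equation}

\emph{Step 5: the data.} All the networks have the same nodes. Their speeds are $\sqrt2+O(h^2)$. So, at a cost of $O(Nh^2)=o(1)$ in total variation, we may suppose that the strands and parameters of the $N$ points are chosen uniformly and independently of the network.

A point then falls in a given valley of $P$ with probability $1/(2N)$. So some valley receives $k$ or more points with probability at most $V/k!=o(1)$. Condition on strands and parameters for which this does not happen. The data are then determined by the states of at most $k-1$ slots in each valley. The probability that $x$ given slots of a valley are dips and $y$ other given slots are flat is
\[
\mathrm E\{(j_i)_x(K-j_i)_y\}/(K)_{x+y},
\]
where $(\cdot)_x$ is the falling factorial. For $x+y\le k-1$, this is the mean of a polynomial in $Y$ of degree at most $2k-2$, so it is the same under both priors. The valleys are independent. Hence the laws $\mathrm P_0$ and $\mathrm P_1$ of the data under the two priors are at total variation distance $o(1)$.

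Given $\widehat A_N$, let $\widehat\Lambda$ be its average over $[T/2,T]$, so that $|\widehat\Lambda-\Lambda(B)|\le\|\widehat A_N-\APF_B\|$. We have
\[
\mathrm P_0(\widehat\Lambda\le t_N)+\mathrm P_1(\widehat\Lambda>t_N)\ge1-o(1),
\]
which together with \eqref{e:sep} proves (iii).

For (iv), by \eqref{e:sep} the upper end of the interval is at least $t_N+\epsilon_N$ with $\mathrm P_0$-probability at least $1-\alpha-o(1)$. Its lower end is at most $t_N-\epsilon_N$ with probability at least $1-\alpha-o(1)$ under $\mathrm P_1$, and hence under $\mathrm P_0$. So both events occur with probability at least $1-2\alpha-o(1)$ under $\mathrm P_0$, and therefore for some network in the support of $\pi_0$. \qed

\end{document}
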